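# The exact price of decoupled dyadic blocks in linear functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**— The dyadic pseudo-inverse estimator of Ben Saber and Karoui treats each block of frequencies of a linear functional regression problem separately. Its inputs are partial responses that the experiment does not record. We ask what block computations can achieve from the recorded response, when the blocks work in parallel for $r$ rounds and exchange their fits. For Gaussian predictors and Sobolev slopes, we find the minimax risk over all such schemes, with its exact constant. It is Pinsker's bias–variance trade-off with an explicit cap on the bandwidth, and a tapered iteration of the dyadic estimator attains it. At a fixed noise level, one round is efficient exactly when the noise reaches a critical value, and two rounds are always efficient. Without noise, reaching the full-data rate takes $\log\log n/\log(1+\frac1{2\alpha})+O(1)$ rounds, where $\alpha$ is the combined smoothness of slope and predictor.

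## 1. Introduction

Consider the linear functional regression (LFR) model
$$Y_\nu=\int_J X_\nu(x)\beta_0(x)\,dx+\sigma\varepsilon_\nu,\qquad X_\nu=\sum_{i\ge1}\xi_iZ_{\nu i}\varphi_i,\qquad \beta_0=\sum_{i\ge1}c_i\varphi_i,\qquad 1\le\nu\le n.$$
Here $(\varphi_i)$ is a known orthonormal family, $\xi_i=i^{-s}$ with $s>\frac12$, and the $Z_{\nu i}$ and $\varepsilon_\nu$ are independent standard normal variables. With $\theta_i=\xi_ic_i$, the model reads $Y=Z\theta+\sigma\varepsilon$. Fix $\alpha>s$, $L>0$ and $0\le a<\alpha$, and put
$$\|\theta\|_a^2=\sum_i i^{2a}\theta_i^2,\qquad \Theta=\{\theta:\|\theta\|_\alpha^2\le L\}.$$
The loss $\|\hat\theta-\theta\|_a^2$ is the prediction error for $a=0$, and it is $\|\hat\beta-\beta_0\|_2^2$ for $a=s$.

Let $I_0=\{1\}$ and $I_k=\{2^{k-1}+1,\dots,2^k\}$. Put $F_k=n^{-1/2}[\xi_iZ_{\nu i}]_{\nu\le n,\,i\in I_k}$ and $G_k=F_k'F_k$, where a prime denotes the transpose. Ben Saber and Karoui [1] estimate the coefficients in $I_k$ by
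$$G_k^{-1}F_k'Y^k/\sqrt n. \tag{1}$$
The matrices $G_k$ with $|I_k|\ll n$ are well conditioned, and no product $F_k'F_{k'}$ with $k\ne k'$ is formed. However, $Y^k$ is the response that would have been observed if the predictors had only their frequencies in $I_k$. In practice it must be replaced by $Y$ minus an estimate of the other blocks, and this correction can be repeated. **How much accuracy is lost, and how many corrections are needed?**

We answer this for every method built from the same operations. An **$r$-round block scheme** knows $Y$ and all the $G_k$, and may randomize. Each round has two steps.

- **(L)** It chooses vectors $u^k\in\mathbb R^n$, simultaneously for all $k$, and receives the $F_k'u^k$.
- **(R)** It chooses vectors $w^k\in\mathbb R^{I_k}$, simultaneously for all $k$, and receives the $F_kw^k$.

These choices and the final estimate are arbitrary measurable functions of what the scheme has seen. Let $\mathcal R_r$ be the infimum of $\sup_{\Theta}\mathbb E\|\hat\theta-\theta\|_a^2$ over such schemes. Let $\mathcal R_{\rm full}$ be the infimum over all estimators based on $(Z,Y)$.

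Define
$$q=\frac{2\alpha}{2\alpha+1},\qquad \kappa_a=\frac{2(\alpha-a)^2}{(2a+1)(\alpha+a+1)(2\alpha+1)},$$
$$N_j=\Big(\frac n{\kappa_0}\Big)^{1-q^j},\qquad \bar N=\Big(\frac{nN_{r-1}^{2\alpha}}{\kappa_a}\Big)^{\frac1{2\alpha+1}}.$$
For $a=0$, $\bar N=N_r$. Our main result, Theorems 1 and 2, is
$$\boxed{\ \mathcal R_r=(1+o(1))\min_{0<d\le\bar N}\Phi(d),\qquad \Phi(d)=L\,d^{-2(\alpha-a)}+\kappa_a\frac{\sigma^2d^{2a+1}}n.\ } \tag{2}$$
It holds for every sequence $r=r_n\ge1$ and every bounded sequence $\sigma=\sigma_n\ge0$ for which the minimizer is $o(n)$. In the remaining case we determine the risk up to constant factors.

Without the constraint $d\le\bar N$, the minimum in (2) is Pinsker's risk. So the only effect of decoupling the blocks is to cap the bandwidth. For example, the noiseless prediction risk after $r$ rounds is asymptotic to $L(\kappa_0/n)^{2\alpha(1-q^r)}$.

With full data, minimax rates for LFR were obtained by Hall and Horowitz [8]; see Yan and Yao [14] for discretely observed predictors. Meister [11] transferred Pinsker's constant [13] to this model. Particular block estimators have been analysed by Zhao, Zheng and Zhu [15] and by Hellkvist, Özçelikkale and Ahlén [9]. Li, Cai and Li [10] showed, at the level of rates, that lacking the sample Gram matrix makes sparse regression harder.

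The closest sharp lower bounds are those of Celentano, Montanari and Wu [4] and Montanari and Wu [12]. They treat Bayes risk for a fixed number of Lipschitz first-order iterations, with dimension proportional to $n$. The principle that the error of one round becomes the noise of the next comes from that literature. Our use of conditioning and rotational invariance follows ideas of [2, 3, 5].

Here the bound is minimax, the updates are arbitrary, the diagonal blocks of the Hessian are given, and $r$ may grow. The least favourable prior occupies $r+1$ widely separated scales, each of which hides the next for one round. To our knowledge, neither the exponents for $r\ge2$ nor the constants in the capped regime were known.

Section 2 collects the tools. Section 3 constructs the optimal scheme. Section 4 proves the lower bound and counts the rounds needed. Section 5 evaluates the formulas in two examples.

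## 2. Mathematical preliminaries

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. Constants $C,c>0$ do not depend on $n$, $r$ or $\theta$. All $o(1)$ terms are uniform in the indices of rounds and scales. A *uniform frame* is a Haar-distributed matrix with orthonormal columns.

Put $\mu=\alpha-a$ and $b_a=(2a+1)\kappa_a/(2\mu)$. Then
$$\kappa_a=\int_0^1x^{2a}(1-x^\mu)^2dx,\qquad b_a=\int_0^1x^{2\alpha}(x^{-\mu}-1)\,dx,\qquad \kappa_a+b_a=\int_0^1x^{2a}(1-x^\mu)\,dx. \tag{3}$$
Also $N_0=1$ and $\kappa_0N_j^{2\alpha+1}=nN_{j-1}^{2\alpha}$.

The function $\Phi$ decreases up to $d_*=(nL/(b_a\sigma^2))^{1/(2\alpha+1)}$ and increases afterwards, with $d_*=\infty$ if $\sigma=0$. The minimizer in (2) is therefore $d^\circ=\min(d_*,\bar N)\ge cn^{1/(2\alpha+1)}$. Setting
$$\omega_n=\sigma^2N_{r-1}^{2\alpha},\qquad \omega_*=\frac{L\kappa_a}{b_a}=\frac{2(\alpha-a)L}{2a+1},$$
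we have
$$(\bar N/d_*)^{2\alpha+1}=\omega_n/\omega_*,\qquad \Phi(\bar N)=(L+\omega_n)\bar N^{-2\mu},\qquad \Phi(d_*)=(L+\omega_*)d_*^{-2\mu}. \tag{4}$$

**Lemma 1.** *Let $\Gamma$ be a standard Gaussian matrix with $p$ columns. The following hold w.o.p.*

1. *If $\Gamma$ has $n\ge p$ rows, then $\|\Gamma'\Gamma/n-I\|\le C(\sqrt p+\log n)/\sqrt n$.*
2. *For a fixed matrix $K$, $\|K\Gamma\|\le\|K\|_F+\|K\|(\sqrt p+\log n)$.*
3. *If $U$ is a uniform $n_0\times m$ frame, then all unit vectors $u$ in a fixed $p$-dimensional subspace satisfy*
$$\big|\|U'u\|-\sqrt{m/n_0}\big|\le C(\sqrt p+\log n)/\sqrt{n_0}.$$

**Proof:** If $\Gamma$ has $m$ rows, then $\big|\|\Gamma z\|-\sqrt m\big|\le\sqrt p+x$ for all unit $z$, with probability at least $1-2e^{-x^2/2}$ [6, Theorem II.13]. This gives part 1. In part 3, the restriction of $U'$ is distributed as the first $m$ rows of $\Gamma(\Gamma'\Gamma)^{-1/2}$, where $\Gamma$ is $n_0\times p$. Apply the same bound to $\Gamma$ and to its first $m$ rows. Part 2 follows from Gordon's inequality $\mathbb E\|K\Gamma\|\le\|K\|_F+\|K\|\sqrt p$ [7, Proposition 10.1] and Gaussian concentration. ∎

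**Lemma 2.** *Let a compact group act continuously on two Euclidean spaces. Suppose that $\Xi$ has an invariant law and that $\Psi$ is a measurable equivariant map. For almost every $\psi$, the law of $\Xi$ given $\Psi(\Xi)=\psi$ is invariant under the stabilizer of $\psi$.*

**Proof:** Write $\Xi=O\Xi_0$, where $\Xi_0$ has the same law and $O$ is an independent Haar element. Given $\Xi_0$ and $O\Psi(\Xi_0)=\psi$, the element $O$ is uniform on a coset $\mathrm{Stab}(\psi)O_0$. ∎

## 3. A tapered dyadic pseudo-inverse scheme

Let $1=d_0<d_1<\dots<d_r$ be bandwidths. Put $\bar d_t=\sqrt{d_{t-1}d_t}$, and let $a_t=0$ for $t<r$ and $a_r=a$. Start from $\hat c=0$. In round $t$, on each block that meets $[1,d_t]$, compute
$$u^k=Y-\sqrt n\sum_{k'\ne k}F_{k'}\hat c^{\,k'},\qquad \tilde c^{\,k}=G_k^{-1}F_k'u^k/\sqrt n.$$
This is (1) with an estimated partial response. Then set $\hat c_i=\lambda_{t,i}\tilde c_i$, where
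$$\lambda_{t,i}=\begin{cases}1,& i\le\bar d_t,\\ \big(1-(i/d_t)^{\alpha-a_t}\big)_+,& i>\bar d_t.\end{cases}$$
These are Pinsker's weights with a flat initial part. The flat part prevents a coordinate from being charged for bias in two different rounds. After round $r$, project the estimate of $\theta$ onto $\Theta$ in the norm $\|\cdot\|_a$.

All rounds use the same data. The next lemma handles this dependence. Write $\tilde Z=[\varepsilon,Z]$, with columns indexed by $i\ge0$, and $\mathsf E=\tilde Z'\tilde Z/n-I$.

**Lemma 3.** *Let $\mathcal V\subset\ell^2$ be a fixed subspace of dimension $p\le n$, and let $K$ be a fixed diagonal matrix of finite rank. Put $\Delta=C(\sqrt p+\log n)/\sqrt n$. W.o.p., all unit vectors $z,z_1\in\mathcal V$ satisfy*
$$|\langle z_1,\mathsf Ez\rangle|\le\Delta,\qquad \|K\mathsf Ez\|\le(1+\Delta)\big(\|K\|_F/\sqrt n+\Delta\|K\|\big).$$

**Proof:** Work in the finite-dimensional space $\mathcal V+\operatorname{ran}K$, and let $P$ project onto $\mathcal V$. Lemma 1(1) gives $\|P\mathsf EP\|\le\Delta/2$. The matrices $\tilde ZP$ and $\tilde ZP^\perp$ are independent. Given the first, $KP^\perp\mathsf EP$ is distributed as $n^{-1}KP^\perp\Gamma(P\tilde Z'\tilde ZP)^{1/2}$. Lemma 1(2) completes the proof. ∎

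**Theorem 1.** *Suppose that $cn^{1/(2\alpha+1)}\le d\le\bar N$ and $d=o(n)$. With suitable bandwidths and at most $r$ rounds, the scheme above has risk at most $(1+o(1))\Phi(d)$, uniformly on $\Theta$.*

**Proof:** *Bandwidths.* Fix $\gamma>0$ and put $\bar n=n/(1+\gamma)$. Replace $d$ by $d/(1+\gamma)$. This changes $\Phi(d)$ by a factor $1+O(\gamma)$ and puts $d$ below the cap computed with $\bar n$.

Starting from $d_r=d$, run the recursion $d_{t-1}^{2\alpha}=\kappa_{a_t}d_t^{2\alpha+1}/\bar n$ backwards until the value is at most $1$. By monotonicity this takes at most $r$ steps, and we rename their number $r$. If $r\ge2$, then $d_1>1$, so $d_2\ge cn^{1/(2\alpha+1)}$. Now raise $d_0$ to $1$ and $d_1$ to $\max(d_1,n^{1/(4\alpha+2)})$. We obtain
$$\kappa_{a_t}d_t^{2\alpha+1}\le\bar n\,d_{t-1}^{2\alpha},\qquad \max_t\frac{d_{t-1}}{d_t}\to0,\qquad d_1\ge n^c. \tag{5}$$
In particular, $r=O(\log n)$.

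*One round.* Let $h_t=\hat\theta_t-\theta$ be the error after round $t$, and put $z=(\sigma,-h_{t-1})$. Let $\zeta$ consist of the coordinates $i\ge1$ of $\mathsf Ez$. Let $D$ be the block-diagonal part of $Z'Z/n$ on the blocks in use. On these blocks, the estimate before tapering is
$$\hat\theta_{t-1}+D^{-1}Z'(Y-Z\hat\theta_{t-1})/n=\theta+\zeta+(D^{-1}-I)(\zeta-h_{t-1}).$$
With $K=\operatorname{diag}(i^{a_t}\lambda_{t,i})_{i\ge1}$ and $g_i=i^{a_t}(1-\lambda_{t,i})\theta_i$, this gives
$$\|h_t\|_{a_t}=\big\|-g+K\zeta+K(D^{-1}-I)(\zeta-h_{t-1})\big\|.$$
By (3), $\|K\|_F^2=(1+o(1))\kappa_{a_t}d_t^{2a_t+1}$. Also $\|K\|\le d_t^{a_t}$.

Although $z$ is random, it lies in the fixed space spanned by $\theta$, $Kg$ and the coordinates $0\le i\le d_{t-1}$. This space has dimension $o(d_t)$. Put $V_t=\|K\|_F^2\|z\|^2/n$. By Lemma 3, w.o.p.,
$$\|K\zeta\|^2\le(1+o(1))V_t,\qquad |\langle g,K\zeta\rangle|\le o(1)\|g\|\sqrt{V_t}.$$
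The same lemma shows that the first $2d_t$ coordinates of $\zeta$ have squared norm at most $Cd_t\|z\|^2/n$.

On $I_k$, the matrix $D^{-1}-I$ has squared norm at most $C(|I_k|+\log^2n)/n$. Blocks meeting $[1,\bar d_t]$ have size at most $\bar d_t=o(d_t)$, and on all other blocks $h_{t-1}=-\theta$. Hence
$$\|K(D^{-1}-I)(\zeta-h_{t-1})\|^2\le o(V_t)+C\frac{d_t^{2a_t+1}}n\sum_{i>\bar d_t}\theta_i^2.$$

*Summation.* With $\bar d_0=0$, define
$$H_t=d_t^{2(\alpha-a_t)}\|h_t\|_{a_t}^2,\qquad B_t=\sum_{i>\bar d_t}i^{2\alpha}\theta_i^2\min\{1,(d_t/i)^{2(\alpha-a_t)}\},\qquad T_t=d_{t-1}^{2\alpha}\sum_{i>\bar d_t}\theta_i^2.$$
Then $H_0=B_0$, and in round $t$ we have $B_t=d_t^{2(\alpha-a_t)}\|g\|^2$. For large $n$, the preceding estimates and (5) give
$$H_t\le H_{t-1}+(1+\gamma)B_t+C_\gamma T_t+\sigma^2\kappa_{a_t}d_t^{2\alpha+1}/\bar n.$$
By (5), $\sum_{t\ge1:\,\bar d_t<i}d_{t-1}^{2\alpha}=o(i^{2\alpha})$ uniformly in $i$. Thus $\sum_tT_t=o(1)$.

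For $t<r$, the terms of $B_t$ with $i>\bar d_{t+1}$ add up to $T_{t+1}$. Therefore $\sum_{t=0}^rB_t\le L+o(1)$. The noise terms add up to $1+o(1)$ times the last one. It follows that, w.o.p.,
$$\|h_r\|_a^2\le(1+\gamma+o(1))\Phi(d).$$
Projection onto the closed convex set $\Theta$ does not increase the loss and bounds it by $4L$. The exceptional event is therefore negligible. Let $\gamma\to0$. ∎

**Remark 1.** The proof also works with $D$ replaced by $I$. Hence (2) is also the minimax risk among all methods that evaluate the least-squares gradient $r$ times, starting at zero.

## 4. A lower bound for all block schemes

**Theorem 2.** *If $d^\circ=o(n)$, then $\mathcal R_r\ge(1-o(1))\Phi(d^\circ)$.*

Passing to a subsequence, assume that $\omega_n\to\omega\in[0,\infty]$. We construct priors under which, with probability tending to one, $\theta\in\Theta$ and the loss is at least nearly $\Phi(d^\circ)$. This implies the minimax bound.

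### 4.1. The prior

Fix a small $\gamma>0$ and a small $\delta=2^{-h}$. A *level with parameters $(d,v,a')$*, where $a'\in\{0,a\}$, is defined as follows.

Let $m$ be the power of two in $(\delta d/2,\delta d]$. The *cells* of the level are the index sets $(lm,(l+1)m]$ for $1\le l<2/\delta$. Their union consists of $h+1$ dyadic blocks and lies in $(\delta d/2,2d]$. Put
$$\psi_l=\max\Big\{\delta,\ \Big(\frac d{(l+1)m}\Big)^{\alpha-a'}-1\Big\},\qquad \pi_l=\frac{mv}n\,\frac{\psi_l}{1+\psi_l}.$$
The coordinates of $\theta$ in cell $l$ are independent $N(0,v\psi_l/n)$. The $\psi_l$ lie between two positive constants depending on $\delta$.

Comparing Riemann sums with (3), we can choose $\delta$ so small that
$$\mathbb E\sum_{i\in\rm level}i^{2\alpha}\theta_i^2\le(1+\gamma)\,b_{a'}\frac{vd^{2\alpha+1}}n,\qquad \sum_l(lm)^{2a'}\pi_l\ge\Big(1-\frac\gamma2\Big)(\kappa_{a'}+b_{a'})\frac{vd^{2a'+1}}n. \tag{6}$$
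If $d\ge n^c$, the first sum is $1+o(1)$ times its mean w.o.p.

**The case $\omega\ge\omega_*$.** Here $d^\circ\sim d_*$. Use a single level with parameters $((1-\gamma)d_*,\sigma^2,a)$, and set all other coordinates to zero. By (6), $\theta\in\Theta$ w.o.p.

Let $\Sigma$ be the prior covariance, and let $S$ be the restriction of $Z'Z/n$ to the level. Given all the data, the posterior is Gaussian. By Lemma 1(1), its covariance satisfies
$$(\Sigma^{-1}+nS/\sigma^2)^{-1}\succeq(1-o(1))(\Sigma^{-1}+nI/\sigma^2)^{-1}.$$
By Anderson's inequality and the law of large numbers, every estimator has loss at least $(1-o(1))\sum_l(lm)^{2a}\pi_l$ with probability tending to one. Using (6) and letting $\gamma\to0$ gives Pinsker's bound
$$\mathcal R_{\rm full}\ge(1-o(1))\Phi(d_*)\qquad\text{whenever }d_*=o(n). \tag{7}$$
This settles the case.

**The case $\omega<\omega_*$.** From now on $d^\circ=\bar N=o(n)$. Put $d_j=N_j$ for $0\le j<r$ and $d_r=\bar N$. Then
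$$r=O(\log\log n),\qquad d_1\ge n^c,\qquad \eta:=\max_j d_{j-1}/d_j\to0.$$
Choose $M>0$ such that
$$M+(\omega+M)b_a/\kappa_a<L. \tag{8}$$
Define $M_{r-1}=M$ and $M_{j-1}=qM_j/(1-\gamma)$, and put
$$v_j=M_jd_j^{-2\alpha}\quad(0\le j\le r-2),\qquad v_{r-1}=\sigma^2+Md_{r-1}^{-2\alpha}.$$
Constants may now depend on $M$, $\gamma$ and $\delta$. Since $\omega_n$ is bounded, $v_j/v_{j-1}\le C\eta^{2\alpha}$.

Level $0$ is the single coordinate $\theta_1=\sqrt{(1+\gamma)M_0}$. For $1\le j\le r$, level $j$ has parameters $(d_j,v_{j-1},a_j)$, with $a_j$ as in Section 3. We write $m_j,\psi_{j,l},\pi_{j,l}$ for its quantities. The levels are independent, and they are disjoint for large $n$. All other coordinates vanish.

By (6), a level $1\le j<r$ contributes at most $(1+\gamma)M_{j-1}/(2\alpha)$ to $\mathbb E\|\theta\|_\alpha^2$. Level $r$ contributes at most $(1+\gamma)(\omega_n+M)b_a/\kappa_a$. Since $M_j-M_{j-1}=(\frac1{2\alpha}-\frac\gamma q)M_{j-1}$, summation gives
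$$\mathbb E\|\theta\|_\alpha^2\le(1+C_\alpha\gamma)\big(M+(\omega_n+M)b_a/\kappa_a\big).$$
By (8), $\theta\in\Theta$ w.o.p. if $\gamma$ is small. The second inequality in (6) gives
$$\sum_l\pi_{j,l}\ge\frac{1-\gamma/2}{1-\gamma}\,M_jd_j^{-2\alpha},\qquad 1\le j<r. \tag{9}$$

### 4.2. Removing the Gram matrices

Write the columns of $Z/\sqrt n$ in level $j$ as $U_jS_j^{1/2}$, where $S_j$ is their Gram matrix. The $U_j$ are independent uniform frames, independent of the $S_j$. Reveal to the scheme every $S_j$ and all columns outside the levels. This determines every $G_k$. By Lemma 1(1), we may condition on values with $\max_j\|S_j-I\|=o(1)$.

For $j\ge1$, the prior covariance $\Sigma_j$ has bounded condition number. Hence $S_j^{1/2}\Sigma_jS_j^{1/2}\succeq(1-o(1))\Sigma_j$. The restriction $\theta^{(j)}$ of $\theta$ to level $j$ can therefore be represented by
$$S_j^{1/2}\theta^{(j)}=x_j+\tilde x_j,\qquad x_j\sim N\big(0,(1-o(1))\Sigma_j\big),$$
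with $\tilde x_j$ an independent Gaussian vector. Reveal $\tilde x_j$ and $U_j\tilde x_j$, and call this round $0$. With $x_0=S_0^{1/2}\theta_1$, knowing $Y$ is now the same as knowing
$$y=\sum_{j=0}^rU_jx_j+\sigma\varepsilon/\sqrt n.$$

Each step (L) can be carried out by a bounded number of *left queries* $u\mapsto U_j'u$ per level. Each step (R) can be carried out by a bounded number of *right queries* $w\mapsto U_jw$ per level. Round $0$ is one right query at each level $j\ge1$.

The cell components $x_{j,l}$ are independent and isotropic. W.o.p.,
$$x_0^2\ge M_0,\qquad \|x_{j,l}\|^2=(1+o(1))\,m_jv_{j-1}\psi_{j,l}/n. \tag{10}$$

At any stage, let $W_{j,l}$ be the span of the cell-$l$ components of all right queries to $U_j$ and of all answers to left queries to $U_j$. Its dimension is $O(r)$. Put $W_j=\bigoplus_lW_{j,l}$. After each step we also reveal the restriction of $U_j$ to $W_j$.

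Let $x_j^\perp$ and $x_{j,l}^\perp$ be the components of $x_j$ and $x_{j,l}$ orthogonal to $W_j$. Put $p_{j,l}=\|x_{j,l}^\perp\|^2$. Note that $W_0=\{0\}$ before round $1$.

**Lemma 4.** *Let $\mathcal H$ be a set of levels. Let $\mathcal F$ be generated by the scheme's randomness, all it has seen up to some stage, and the pairs $(U_j,x_j)$ with $j\notin\mathcal H$. Let $E\subset\mathbb R^n$ be spanned by*

- *the vector $\sum_{j\in\mathcal H}U_jx_j+\sigma\varepsilon/\sqrt n$,*
- *the spaces $U_jW_j$ with $j\in\mathcal H$,*
- *the left queries chosen so far for levels in $\mathcal H$.*

*Given $\mathcal F$, the joint law of $\varepsilon$ and $(U_j,x_j)_{j\in\mathcal H}$ is invariant under the following maps.*

1. *Multiplication of $\varepsilon$ and all these $U_j$ on the left by one orthogonal matrix that fixes $E$ pointwise.*
2. *The map $(U_j,x_j)\mapsto(U_jO',Ox_j)$ for one $j\in\mathcal H$ with $j\ge1$, where $O$ is orthogonal, acts in a single cell $l$, and fixes $W_{j,l}$ pointwise.*

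**Proof:** Condition first on the scheme's randomness and on the other levels. Before any observation, the law is invariant under the two full orthogonal groups. The first observation, $y$ minus the known levels, is equivariant in case 1 and invariant in case 2.

Each later query is fixed given the past. Restrict to the subgroup that also fixes this query. The answer is then equivariant or invariant, so Lemma 2 applies. The subgroups that remain after all the observations contain those in the statement. ∎

By part 2, the direction of $x_{j,l}^\perp$ is conditionally uniform in a space of dimension $m_j-O(r)$. Lemma 1(3) then shows that, w.o.p.,
$$\text{a right query multiplies each }p_{j,l}\text{ with }j\ge1\text{ by at least }1-n^{-c}. \tag{11}$$
So only left queries can make real progress.

### 4.3. The effect of one round

**Proposition 1.** *Let $1\le t\le j\le r$. At the start of round $t$, put $\rho=\max_l\|x_{j,l}-x_{j,l}^\perp\|/\|x_{j,l}\|$. W.o.p., if*
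$$\rho\le\tfrac12\qquad\text{and}\qquad\sigma^2+\|x_{t-1}^\perp\|^2\ge v_{t-1},$$
*then step (L) of round $t$ satisfies, for every $l$,*
$$\frac{p_{j,l}^{\rm old}}{p_{j,l}^{\rm new}}\le1+(1+o(1))\left(\sqrt{\frac{\psi_{j,l}\,v_{j-1}}{v_{t-1}}}+C\rho+C\sqrt{\frac{d_{t-1}}{d_j}}+n^{-c}\right)^2. \tag{12}$$

**Proof:** Use Lemma 4 with $\mathcal H=\{t-1,j\}$, after the left queries of round $t$ have been chosen and before they are answered. Write $p_l=p_{j,l}^{\rm old}$ and $e_l=U_jx_{j,l}^\perp/\sqrt{p_l}$. The $e_l$ are orthonormal. We bound the overlap of any query with $e_l$, and then bound the noise in its answer from below.

*Step 1: almost orthogonality.* List in order the left queries to the two levels in $\mathcal H$, including the new ones. Normalize the component of each query orthogonal to the space $E$ as it was just before that query was added, and discard zero components. This gives orthonormal vectors $f_1,f_2,\dots$, whose number is $O(r)\le\log n$. Let $Q$ be the matrix with these columns, and put
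$$g=\varepsilon/\|\varepsilon\|,\qquad V=[U_{t-1},g,Q].$$
We claim that, w.o.p.,
$$\big\|[V,U_j]'[V,U_j]-I\big\|\le C\sqrt{\frac{d_j}n},\qquad \|V'U_jx_{j,l}\|\le C\|x_{j,l}\|\sqrt{\frac{d_{t-1}+\log^3n}n}. \tag{13}$$
The parts that do not involve $Q$ follow from Lemma 1(3), because $U_{t-1}$, $g$, $U_j$ and $x_j$ are independent.

For the other parts, apply Lemma 4(1) at the moment $f_i$ is chosen. Rotating the hidden variables at random has the same effect on inner products as replacing $f_i$ by an independent uniform unit vector in $E^\perp$. Let $T$ be one of $U_{t-1},g,U_j$, and let $i'<i$. The vectors $TT'f_{i'}$ and $U_jx_{j,l}$ rotate with the hidden variables, since $f_{i'}\in E$. Lemma 1(3) gives
$$\|T'f_i\|^2\le\frac{Cd_j}n,\qquad |\langle f_i,TT'f_{i'}\rangle|\le\frac{C\log n}{\sqrt n}\|T'f_{i'}\|,\qquad |\langle f_i,U_jx_{j,l}\rangle|\le\frac{C\log n}{\sqrt n}\|x_{j,l}\|.$$
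Since $d_j\ge n^c$, Gershgorin's theorem yields $\|Q'TT'Q\|\le Cd_j/n$. This proves (13).

*Step 2: the overlap.* Put $\tilde\sigma=\sigma\|\varepsilon\|/\sqrt n=(1+o(1))\sigma$. Every unit vector $u\in E$ can be written as
$$u=V\zeta+U_j(\lambda x_j^\perp+w_j),\qquad \zeta=(\lambda x_{t-1}^\perp+w_{t-1},\ \lambda\tilde\sigma,\ z),$$
with $w_j\in W_j$ and $w_{t-1}\in W_{t-1}$. The same scalar $\lambda$ occurs in all three places, because the unexplored components enter $E$ only through their sum.

By (13), $\|\zeta\|\le1+o(1)$. Also $\|\zeta\|^2\ge\lambda^2(\|x_{t-1}^\perp\|^2+\tilde\sigma^2)$. Hence $|\lambda|\le(1+o(1))v_{t-1}^{-1/2}$. Moreover,
$$\langle u,e_l\rangle=\lambda\sqrt{p_l}+\langle\zeta,V'e_l\rangle.$$
We have $\|x_{j,l}-x_{j,l}^\perp\|\le\rho\|x_{j,l}\|$ and $p_l\ge\frac34\|x_{j,l}\|^2$. The two bounds in (13) therefore give
$$\chi_l:=\|P_Ee_l\|\le(1+o(1))\sqrt{\frac{p_l}{v_{t-1}}}+C\sqrt{\frac{d_j}n}\left(\rho+\sqrt{\frac{d_{t-1}+\log^3n}{d_j}}\right). \tag{14}$$
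By (10) and $v_{j-1}\le v_{t-1}$, it follows that $\sum_l\chi_l^2=O(d_j/n)=o(1)$.

*Step 3: the noise in the answers.* Let $\mathcal T_0\subset E$ be spanned by $U_jW_j$ and the left queries to level $j$ from earlier rounds. Then $U_j'\mathcal T_0\subset W_j$, so every $e_l$ is orthogonal to $\mathcal T_0$. Let $\mathcal N\subset E$ be spanned by the components orthogonal to $\mathcal T_0$ of the new queries to level $j$. Its dimension is bounded. The step enlarges $W_{j,l}$ by the cell-$l$ components of $U_j'\mathcal N$.

Condition in addition on all variables other than $U_j$, and on the vectors $U_jx_{j,l}$. The latter may be viewed as answers to right queries made at the outset. Put
$$\mathcal T=\mathcal T_0\oplus\operatorname{span}(e_l)_l,\qquad \bar W=W_j\oplus\operatorname{span}(x_{j,l}^\perp)_l.$$
The argument of Lemma 4, applied to $U_j$ alone, shows that its conditional law is invariant under orthogonal maps fixing $\mathcal T$ pointwise. Since $U_j'\mathcal T\subset\bar W$, the restriction of $U_j$ to $\bar W^\perp$ is a uniform frame in $\mathcal T^\perp$.

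Let $\Pi_l$ project onto the part of cell $l$ orthogonal to $\bar W$. It has rank $m_j-O(r)$. For a unit vector $u\in\mathcal N$, the cell-$l$ component of $U_j'u$ is
$$\langle u,e_l\rangle\frac{x_{j,l}^\perp}{\sqrt{p_l}}+\Pi_lU_j'P_{\mathcal T^\perp}u.$$
The two terms are orthogonal to each other and to $W_{j,l}$. The first has norm at most $\chi_l$. Also $\|P_{\mathcal T^\perp}u\|^2\ge1-\sum_l\chi_l^2=1-o(1)$. By Lemma 1(3), the second term has squared norm at least $(1-o(1))m_j/n$, simultaneously for all such $u$.

The angle between $x_{j,l}^\perp$ and the added subspace thus has squared cotangent at most $(1+o(1))n\chi_l^2/m_j$. Consequently
$$p_{j,l}^{\rm old}/p_{j,l}^{\rm new}\le1+(1+o(1))\,n\chi_l^2/m_j.$$
Inserting (14) and (10), and using $d_j/m_j\le2/\delta$, gives (12). ∎

**Proof of Theorem 2:** Work on the intersection of the w.o.p. events above, of which there are polylogarithmically many. We prove by induction on $j$ that, at the end of round $j$,
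$$p_{j,l}\ge(1-o(1))\pi_{j,l}\quad(1\le j\le r),\qquad \|x_j^\perp\|^2\ge M_jd_j^{-2\alpha}\quad(0\le j<r). \tag{15}$$
For $j=0$ this is (10). Suppose it holds for all smaller indices. Then the second hypothesis of Proposition 1 holds for every $t\le j$.

Let $\rho_t$ be the value of $\rho$ for level $j$ after round $t$. By (11), $\rho_0\le n^{-c}$. For $1\le t<j$, as long as $\rho_{t-1}\le\frac12$, inequalities (11) and (12) give
$$\rho_t\le C\rho_{t-1}+(C\eta^c)^{j-t}+n^{-c}.$$
Iterating, we obtain for all $t<j$
$$\rho_t\le\sum_{i\ge1}(C^2\eta^c)^i+(r+1)C^rn^{-c}=o(1),$$
because $C^r$ is at most a power of $\log n$. In particular, the condition $\rho\le\frac12$ is never violated.

Thus level $j$ is essentially unexplored when round $j$ begins. For $t=j$, the right side of (12) is $1+\psi_{j,l}+o(1)$. With (10) and (11), this proves the first part of (15). The second part follows from (9). The fixed margin in (9) absorbs the $o(1)$, so errors do not accumulate with $j$.

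Finally, submit $\hat x=S_r^{1/2}\hat\theta^{(r)}-\tilde x_r$ as one more right query. By (11) and (15),
$$\|\hat x_l-x_{r,l}\|^2\ge(1-o(1))\pi_{r,l}.$$
Now $\hat x-x_r=S_r^{1/2}(\hat\theta^{(r)}-\theta^{(r)})$, with $\|S_r-I\|=o(1)$, and the weights $i^a$ vary by a bounded factor on level $r$. Hence (6) gives, with probability tending to one,
$$\|\hat\theta-\theta\|_a^2\ge(1-\gamma)(\kappa_a+b_a)\frac{v_{r-1}\bar N^{2a+1}}n=(1-\gamma)\Big(1+\frac{b_a}{\kappa_a}\Big)(\omega_n+M)\,\bar N^{-2\mu}.$$
All probability bounds are uniform over schemes. Let $\gamma\to0$, and then let $M$ increase to equality in (8). The coefficient of $\bar N^{-2\mu}$ tends to $L+\omega$, and (4) completes the proof. ∎

### 4.4. The number of rounds

**Corollary 1.** *Suppose that $\sigma^2n^{2\alpha}\to\infty$. Then $\mathcal R_r\sim\mathcal R_{\rm full}$ if and only if*
$$\liminf_{n\to\infty}\ \sigma^2N_{r-1}^{2\alpha}\ \ge\ \omega_*=\frac{2(\alpha-a)L}{2a+1}.$$
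*In particular, for fixed $\sigma>0$, two rounds are always efficient, and one round is efficient exactly when $\sigma^2\ge\omega_*$. If $\sigma^2<\omega_*$, then*
$$\frac{\mathcal R_1}{\mathcal R_{\rm full}}\longrightarrow\frac{L+\sigma^2}{L+\omega_*}\Big(\frac{\omega_*}{\sigma^2}\Big)^{\frac{2(\alpha-a)}{2\alpha+1}}. \tag{16}$$

**Proof:** The hypothesis says that $d_*=o(n)$. Theorem 1 with a large number of rounds, together with (7), gives $\mathcal R_{\rm full}\sim\Phi(d_*)$. The ratio $\Phi(xd_*)/\Phi(d_*)$ is a fixed function of $x$, strictly decreasing on $(0,1]$. Now use (2) and (4). ∎

**Corollary 2.** *For large $n$, uniformly in $r\ge1$ and bounded $\sigma$,*
$$\mathcal R_r\asymp(\sigma^2/n)^{\frac{2(\alpha-a)}{2\alpha+1}}+n^{-2(\alpha-a)(1-q^r)}.$$
*If $\sigma=0$, then $\mathcal R_{\rm full}\asymp n^{-2(\alpha-a)}$, and $\mathcal R_r=O(\mathcal R_{\rm full})$ if and only if*
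$$r\ge\frac{\log\log n}{\log(1+\frac1{2\alpha})}-O(1).$$

**Proof:** The first claim is that $\mathcal R_r\asymp(d^\circ)^{-2\mu}$. It suffices to check this along subsequences with $d^\circ=o(n)$ or $d^\circ\asymp n$. The first case follows from (2).

In the second case, Theorem 1 gives $\mathcal R_r\le Cd^{-2\mu}$ for sequences with $d/n\to0$ arbitrarily slowly. Hence $\mathcal R_r=O(n^{-2\mu})$. For the reverse bound, take $\theta$ uniform on the sphere of radius $\sqrt L(3n)^{-\alpha}$ in the coordinates $n<i\le3n$. On these coordinates, $Z$ has an $n$-dimensional kernel. Reflecting the component of $\theta$ in this kernel preserves both the prior and $Y$. Therefore $\mathcal R_{\rm full}\ge\frac12n^{2a}L(3n)^{-2\alpha}$.

For $\sigma=0$, these bounds give $\mathcal R_{\rm full}\asymp n^{-2\mu}$ and $\mathcal R_r/\mathcal R_{\rm full}\asymp\exp(2\mu q^r\log n)$. This proves the last claim. ∎

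**Remark 2.** The lower bound reveals the entire Gram matrix of each level, including products of neighbouring dyadic blocks. The loss is therefore caused by the missing products between widely separated scales.

## 5. Numerical examples

The values below are evaluations of the limiting formulas, not simulations. We take $s=1$, $\alpha=2$ and $L=1$, so that $q=4/5$.

**Example 1:** For $\sigma=0$, the minimax risk is of order $n^{-e}$, with the following exponents $e$.

| Rounds | 1 | 2 | 3 | 5 | 10 | Full data |
|---|---|---|---|---|---|---|
| Prediction ($a=0$) | 0.80 | 1.44 | 1.95 | 2.69 | 3.57 | 4 |
| Estimation ($a=1$) | 0.40 | 0.72 | 0.98 | 1.34 | 1.79 | 2 |

**Example 2:** The critical noise variance $\omega_*$ is $4$ for prediction and $2/3$ for estimation. By (16), at $\sigma=0.5$ the best one-round scheme loses a factor $2.30$ in prediction and $1.11$ in estimation. At $\sigma=0.1$, the factors are $24.4$ and $3.25$. In each case, a second round removes the loss asymptotically.
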